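# The Exact Order of the Uniqueness Radius for Regularized Output Least Squares Estimators with a Positive Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diffusion coefficient of an elliptic Dirichlet problem in $\mathbb R^n$ is estimated from a distributed observation in $W^{k,2}$, $k=0$ or $1$, using a $W^{m,2}$ penalty of weight $\beta$ with $m>n/2$. We assume a $C^{2,\gamma}$ domain, a positive $C^{0,\gamma}$ source, and a true coefficient in $W^{m,2}\cap C^{1,\gamma}$ that satisfies the constraints strictly, with $\gamma>1/2$ if $n=1$. For small $\beta$ we show that the distance from the exact data to the set of data with more than one optimal estimator is bounded above and below by multiples of $\beta^\sigma$, where $\sigma=(n+4-2k)/(4(m+2-k))<1/2$. On a ball whose radius is of this order, the estimator is a Lipschitz function of the data. No source condition and no smallness of the forcing term are required.

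## 1. Introduction and Preliminaries

How much noise can the data of an identification problem carry before the regularized least squares estimator ceases to be unique? We study this question for the coefficient $a$ in

$$-\nabla\cdot(a\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega, \tag{1.1}$$

where $\Omega\subset\mathbb R^n$ is a bounded domain. The weak solution is denoted by $u(a)$. We write $\|\cdot\|$, $\|\cdot\|_j$ and $\|\cdot\|_\infty$ for the norms of $L^2$, $W^{j,2}$ and $L^\infty$, and $D^j$ for the tensor of all derivatives of order $j$.

Let $m>n/2$ be an integer, let $0<\mu_0<\mu_1\le\infty$, and put

$$Q=W^{m,2},\qquad Q_{ad}=\{a\in Q:\mu_0\le a\le\mu_1\}.$$

The penalty is $[a]^2=[a,a]$, where

$$[a,b]=(D^ma,D^mb)+\sum_{j=0}^{m-1}\nu_j(D^ja,D^jb).$$

Here $\nu_j\ge0$, and $\nu_0>0$ if $\mu_1=\infty$. The observation space $Z$ is $L^2$ (the case $k=0$) or $W_0^{1,2}$ (the case $k=1$), with norm $\|w\|_Z=\|D^kw\|$. For $\beta>0$ and $z\in Z$, let $Q(z)$ be the set of global minimizers over $Q_{ad}$ of

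$$J(a,z)=\|u(a)-z\|_Z^2+\beta[a]^2 .$$

Its elements are the optimal estimators.

White and Zhou [17, Theorem 4.7 and Corollary 4.8] treat $m=2$, $k=0$ and $n=2,3$ with inactive constraints. They obtain uniqueness and Lipschitz dependence under the condition

$$\kappa_0\kappa_1^2\mu_0^{-3}\|f\|_{-1}\bigl(2\|u(a)-z\|+\kappa_0\|f\|_{-1}\bigr)<\beta, \tag{F}$$

where $\kappa_0,\kappa_1$ are embedding constants. For fixed $f\ne0$ and small $\beta$, this condition fails even for exact data. The stability of local minimizers was studied earlier in [7].

For small $\beta$, general uniqueness and convexity results are due to Chavent [4], Ramlau [15] and Kokurin [11]. They rest either on a curvature bound for the unregularized problem or on a source condition, whose role is to keep the residual of order $\beta$ when the noise is of that order. Chavent and Kunisch [5] analyze the least squares stability of a planar diffusion problem with gradient observation. In a statistical setting, stability of the linearized problem yields local convexity for finite-dimensional discretizations of (1.1); see [13] and the discussion in [16].

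In the opposite direction, Pighin [14] constructs semilinear control problems with two global minimizers. Christof and Hafemeyer [6] prove nonuniqueness for general nonaffine tracking problems. Their theorem varies the center of the penalty as well as the data, and it does not locate the data in question.

We determine the order of the noise level at which uniqueness is lost. The following assumptions are in force throughout, with $0<\gamma<1$, and $\gamma>1/2$ if $n=1$.

**(H1)** $\partial\Omega$ is of class $C^{2,\gamma}$, $f\in C^{0,\gamma}(\overline\Omega)$, and $f>0$ on $\overline\Omega$.

**(H2)** $a^\dagger\in Q\cap C^{1,\gamma}(\overline\Omega)$, and $\mu_0<a^\dagger<\mu_1$ on $\overline\Omega$.

**Definition 1.1.** The *uniqueness radius* at $u^\dagger=u(a^\dagger)$ is

$$R(\beta)=\inf\{\|z-u^\dagger\|_Z: Q(z)\text{ has more than one element}\}.$$

Our main result is that, for all sufficiently small $\beta$,

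$$c\,\beta^\sigma\le R(\beta)\le C\beta^\sigma,\qquad \sigma=\frac{n+4-2k}{4(m+2-k)}<\frac12. \tag{1.2}$$

In the setting of [17] the exponent is $3/8$ for $n=2$ and $7/16$ for $n=3$. Uniqueness thus persists beyond noise of order $\beta$. It even persists beyond noise of order $\beta^{1/2}$, where comparison with $a^\dagger$ no longer bounds the estimators in $Q$. To our knowledge, both inequalities in (1.2) are new. Our assumptions on $f$ and $\partial\Omega$ are stronger than the basic ones of [17], and we do not treat $m\le n/2$ or partial observations.

Section 2 contains a stability estimate in norms adapted to a length scale. Section 3 gives the lower bound in (1.2), together with Lipschitz dependence (Theorem 3.2). Section 4 gives the upper bound (Theorem 4.4) by a construction at a maximum point of $u^\dagger$.

The letters $c,C$ denote positive constants that depend only on $\Omega$, $f$, $a^\dagger$, $\gamma$, $m$, $k$, the $\mu_j$ and the $\nu_j$. By Schauder theory $u^\dagger\in C^{2,\gamma}(\overline\Omega)$. The operators $-\Delta$ and $-\nabla\cdot(a^\dagger\nabla\,\cdot)$ are isomorphisms of $W^{2,2}\cap W_0^{1,2}$ onto $L^2$ [9]. The strong maximum principle gives $u^\dagger>0$ in $\Omega$, and Hopf's lemma gives $\nabla u^\dagger\neq0$ on $\partial\Omega$. Hence, as in [3, Lemma 3.3],

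$$a^\dagger|\nabla u^\dagger|^2+fu^\dagger\ge c\quad\text{on }\overline\Omega. \tag{1.3}$$

For $a_1,a_2\in Q_{ad}$ write $u_i=u(a_i)$, $h=a_2-a_1$ and $v=u_2-u_1$. Subtracting the weak equations gives, for $\varphi\in W_0^{1,2}$,

$$\int a_1\nabla v\cdot\nabla\varphi=-\int h\nabla u_2\cdot\nabla\varphi,\qquad 
\int a_2\nabla v\cdot\nabla\varphi=-\int h\nabla u_1\cdot\nabla\varphi. \tag{1.4}$$

The following facts are standard (cf. [17, Sections 1 and 2]).

**Proposition 1.2.** *Fix $\beta>0$. Each $Q(z)$ is nonempty. If $z_i\to z$ in $Z$ and $a_i\in Q(z_i)$, then along a subsequence $u(a_i)\to u(a)$ in $W_0^{1,2}$ for some $a\in Q(z)$.*

*Proof.* Subsets of $Q_{ad}$ on which $[\cdot]$ is bounded are bounded in $Q$, and $Q$ embeds compactly in $C(\overline\Omega)$. The states are bounded in $W_0^{1,2}$, so by (1.4) uniform convergence of coefficients implies convergence of the states in $W_0^{1,2}$. Both assertions now follow from the weak lower semicontinuity of $[\cdot]$. ∎

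## 2. Continuity Estimates in Scaled Norms

Put $d=2-k$ and $X=W^{d,2}\cap W_0^{1,2}$. For $0<\varepsilon\le1$, $h\in Q$ and $\varphi\in X$, define

$$\rho_\varepsilon=\varepsilon^{d+n/2},\qquad |h|_\varepsilon=\varepsilon^{-n/2}\bigl(\|h\|+\varepsilon^m\|D^mh\|\bigr),\qquad \langle\varphi\rangle_\varepsilon=\|\varphi\|_d+\varepsilon^{1-d}\|\varphi\|_1 .$$

Let $q=\max\{2,3n/2\}$. Then $q>n$ and $Q\subset W^{1,q}$. The interpolation inequalities for Sobolev spaces [1, Chapter 5] give

$$\varepsilon^j\|h\|_j\le C\bigl(\|h\|+\varepsilon^m\|D^mh\|\bigr),\qquad 0\le j\le m, \tag{2.1}$$

$$\|h\|_\infty+\varepsilon^{1-n/q}\|\nabla h\|_{L^q}\le C|h|_\varepsilon. \tag{2.2}$$

To obtain (2.2) from (2.1), bound the two norms by $C\|h\|^{1-\theta}\|h\|_m^\theta$, with $m\theta=n/2$ and $m\theta=1+n/2-n/q$ respectively.

**Lemma 2.1.** *For $h\in Q$, $w\in W_0^{1,2}$ and $\varphi\in X$,*

$$\Bigl|\int h\nabla w\cdot\nabla\varphi\Bigr|\le C|h|_\varepsilon\|w\|_Z\langle\varphi\rangle_\varepsilon .$$

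*If $k=0$, then also $\|\nabla\cdot(h\nabla\varphi)\|\le C|h|_\varepsilon\langle\varphi\rangle_\varepsilon$.*

*Proof.* For $k=1$ this follows from (2.2). Let $k=0$ and $1/s=1/2-1/q$. The Gagliardo–Nirenberg inequality gives

$$\|\nabla h\cdot\nabla\varphi\|\le\|\nabla h\|_{L^q}\|\nabla\varphi\|_{L^s}\le C|h|_\varepsilon\bigl(\varepsilon^{-1}\|\varphi\|_1\bigr)^{1-n/q}\|\varphi\|_2^{n/q}. \tag{2.3}$$

Moreover $\|h\Delta\varphi\|\le C|h|_\varepsilon\|\varphi\|_2$. This proves the second assertion, and an integration by parts gives the first. ∎

Fix an even, nonnegative $K\in C_c^\infty(\{|x|<1\})$ with integral one. Put $K_\varepsilon=\varepsilon^{-n}K(\cdot/\varepsilon)$ and $G_\varepsilon=K_\varepsilon*G$. We need a quadratic form of Friedrichs' commutator estimate [8].

**Lemma 2.2.** *Let $B$ be a bounded Lipschitz vector field on $\mathbb R^n$, and let $G\in W^{1,2}(\mathbb R^n)$. Each of $\int GB\cdot\nabla G_\varepsilon$ and $\int G_\varepsilon B\cdot\nabla G$ differs from*

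$$\int GB\cdot\nabla G=-\tfrac12\int G^2\,\nabla\cdot B$$

*by at most $C\operatorname{Lip}(B)\,\varepsilon\|G\|\|\nabla G\|$.*

*Proof.* Since $\nabla K_\varepsilon$ is odd,

$$\int GB\cdot\nabla G_\varepsilon=\frac12\iint G(x)G(y)\,(B(x)-B(y))\cdot\nabla K_\varepsilon(x-y)\,dx\,dy .$$

The kernel is bounded by $C\operatorname{Lip}(B)\varepsilon^{-n}$ and vanishes for $|x-y|>\varepsilon$. Replacing $G(y)$ by $G(x)$ therefore causes an error of the permitted size. After this replacement the expression equals

$$-\tfrac12\int G^2\,K_\varepsilon*(\nabla\cdot B)=-\tfrac12\int (K_\varepsilon*G^2)\,\nabla\cdot B .$$

The first assertion follows because $\|K_\varepsilon*G^2-G^2\|_{L^1}\le2\varepsilon\|G\|\|\nabla G\|$. For the second, use

$$\int G_\varepsilon B\cdot\nabla G=-\int GB\cdot\nabla G_\varepsilon-\int GG_\varepsilon\nabla\cdot B$$

and $\|G_\varepsilon-G\|\le\varepsilon\|\nabla G\|$. ∎

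The next lemma shows that the form $\int h\nabla u^\dagger\cdot\nabla p$ controls each of its two arguments. The test function in (a) is a mollified version of the one used by Bonito et al. [3, Theorem 2.2].

**Lemma 2.3.** *(a) For each $h\in Q$ there is $\varphi\in X$ with $\langle\varphi\rangle_\varepsilon\le C\varepsilon^{-d}\|h\|$ and*

$$\|h\|^2\le C\Bigl|\int h\nabla u^\dagger\cdot\nabla\varphi\Bigr|+C\varepsilon\|h\|\|h\|_1 .$$

*(b) For each $p\in W_0^{1,2}$ there is $g\in Q$ with $\|g\|_j\le C\varepsilon^{-j}\|p\|$ for $0\le j\le m$ and*

$$\|p\|^2\le C\Bigl|\int g\nabla u^\dagger\cdot\nabla p\Bigr|+C\varepsilon\|p\|\|p\|_1 .$$

*Proof.* (a) Extend $h/a^\dagger$ to a function $G$ on $\mathbb R^n$ with $\|G\|\le C\|h\|$ and $\|\nabla G\|\le C\|h\|_1$. Set $\varphi=u^\dagger G_\varepsilon$. Then $\varphi\in X$ and $\|\varphi\|_j\le C\varepsilon^{-j}\|h\|$ for $j=1,2$.

The field $B=a^\dagger u^\dagger\nabla u^\dagger$ vanishes on $\partial\Omega$, so its extension by zero is Lipschitz. In $\Omega$ its divergence is $a^\dagger|\nabla u^\dagger|^2-fu^\dagger$. By Lemma 2.2,

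$$\begin{aligned}\int_\Omega h\nabla u^\dagger\cdot\nabla\varphi&=\int_\Omega GG_\varepsilon a^\dagger|\nabla u^\dagger|^2+\int_{\mathbb R^n}GB\cdot\nabla G_\varepsilon\\&=\frac12\int_\Omega G^2\bigl(a^\dagger|\nabla u^\dagger|^2+fu^\dagger\bigr)+O(\varepsilon\|h\|\|h\|_1).\end{aligned}$$

Now apply (1.3).

(b) Let $G=a^\dagger p$, extended by zero, and let $g=G_\varepsilon|_\Omega$. The bounds on $g$ are immediate. If $B$ is a bounded Lipschitz extension of $\nabla u^\dagger/a^\dagger$, then

$$\int_\Omega g\nabla u^\dagger\cdot\nabla p=\int_{\mathbb R^n}G_\varepsilon B\cdot\nabla G-\int_\Omega G_\varepsilon G\,\frac{\nabla u^\dagger\cdot\nabla a^\dagger}{(a^\dagger)^2}.$$

By Lemma 2.2 we may replace $G_\varepsilon$ by $G$ with an error $O(\varepsilon\|p\|\|p\|_1)$. The result is

$$\int p\,a^\dagger\nabla u^\dagger\cdot\nabla p=\tfrac12\int fp^2\ge c\|p\|^2 .\qquad∎$$

**Proposition 2.4.** *There are $\varepsilon_0,c_1\in(0,1]$ with the following property. Let $\varepsilon\le\varepsilon_0$, let $a_1,a_2\in Q_{ad}$, and suppose that $\|u_1-u^\dagger\|_Z\le c_1\rho_\varepsilon$. Then, in the notation of (1.4),*

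$$|h|_\varepsilon\le C\bigl(1+|a_2-a^\dagger|_\varepsilon\bigr)\rho_\varepsilon^{-1}\|v\|_Z+C\varepsilon^{m-n/2}\|D^mh\|. \tag{2.4}$$

*In particular,*

$$|a_1-a^\dagger|_\varepsilon\le C\rho_\varepsilon^{-1}\|u_1-u^\dagger\|_Z+C\varepsilon^{m-n/2}\|D^m(a_1-a^\dagger)\|. \tag{2.5}$$

*Proof.* Take $\varphi$ from Lemma 2.3(a). By (1.4),

$$\int h\nabla u^\dagger\cdot\nabla\varphi=-\int a^\dagger\nabla v\cdot\nabla\varphi-\int(a_2-a^\dagger)\nabla v\cdot\nabla\varphi-\int h\nabla(u_1-u^\dagger)\cdot\nabla\varphi .$$

Apply Lemma 2.1 with scale $1$ to the first term and with scale $\varepsilon$ to the other two. Since $\langle\varphi\rangle_1\le\langle\varphi\rangle_\varepsilon$, we obtain

$$\|h\|\le C\varepsilon^{-d}\Bigl\{(1+|a_2-a^\dagger|_\varepsilon)\|v\|_Z+|h|_\varepsilon\|u_1-u^\dagger\|_Z\Bigr\}+C\varepsilon\|h\|_1 .$$

Use (2.1) with scale $t\varepsilon$, where $t$ is a large fixed number and $\varepsilon\le\varepsilon_0=1/t$. It bounds the last term by $\frac12\|h\|+C\varepsilon^m\|D^mh\|$. This proves (2.4) with the additional term $Cc_1|h|_\varepsilon$ on the right, which is absorbed if $c_1$ is small. The choice $a_2=a^\dagger$ gives (2.5). ∎

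## 3. Uniqueness and Lipschitz Dependence

For $a\in Q_{ad}$ and $z\in Z$, the adjoint state $p\in W_0^{1,2}$ is defined by

$$\int a\nabla p\cdot\nabla\varphi=(u(a)-z,\varphi)_Z\qquad\text{for all }\varphi\in W_0^{1,2}. \tag{3.1}$$

The derivative of $\frac12J(\cdot,z)$ at $a$ in the direction $g$ is $\beta[a,g]-\int g\nabla u(a)\cdot\nabla p$. We call $a$ *stationary* if

$$\beta[a,b-a]\ge\int(b-a)\nabla u(a)\cdot\nabla p\qquad\text{for all }b\in Q_{ad}. \tag{3.2}$$

Every optimal estimator is stationary.

In this section the scale is tied to $\beta$ by $\beta^{1/2}=\varepsilon^{m+d}$. Thus

$$\rho_\varepsilon=\beta^\sigma,\qquad\varepsilon^{m-n/2}=\beta^{1/2}/\rho_\varepsilon .$$

Let $0<\eta\le c_1/6$ and $\delta=\eta\beta^\sigma$. The number $\eta$ will be fixed below, and the constants $C$ do not depend on it. Since $\sigma<1/2$, there is $\beta_0=\beta_0(\eta)>0$ such that

$$\varepsilon\le\varepsilon_0\quad\text{and}\quad\beta^{1/2}[a^\dagger]\le\delta\qquad\text{for }\beta\le\beta_0.$$

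For such $\beta$, and for $\|z-u^\dagger\|_Z\le\delta$, put

$$Q_s(z)=\{a\in Q_{ad}:a\text{ is stationary and }J(a,z)\le25\delta^2\}.$$

Since $J(a^\dagger,z)\le2\delta^2$, we have $\varnothing\ne Q(z)\subset Q_s(z)$. Each $a\in Q_s(z)$ satisfies $\|u(a)-u^\dagger\|_Z\le6\delta$ and $\beta^{1/2}\|D^m(a-a^\dagger)\|\le6\delta$. Hence (2.5) gives

$$|a-a^\dagger|_\varepsilon\le C\eta. \tag{3.3}$$

We next estimate the adjoint state. For $k=0$ we need $\|p\|_1\le C\varepsilon\delta$, which is better by a factor $\varepsilon$ than the energy estimate. The gain comes from the optimality condition.

**Lemma 3.1.** *If $\eta$ is sufficiently small, then every $a\in Q_s(z)$ satisfies $\mu_0<a<\mu_1$ on $\overline\Omega$, and its adjoint state satisfies $p\in X$ and $\langle p\rangle_\varepsilon\le C\delta$.*

*Proof.* The strict inequalities follow from (3.3), (2.2) and (H2). Let $r=u(a)-z$, so that $\|r\|_Z\le5\delta$. If $k=1$, then $\|\nabla p\|\le\mu_0^{-1}\|r\|_Z$ and the proof is complete.

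Let $k=0$. The operator $-a\Delta:X\to L^2$ is an isomorphism, and $\varphi\mapsto\nabla a\cdot\nabla\varphi$ is compact by (2.3). The operator $-\nabla\cdot(a\nabla\,\cdot)$ is injective, so it is onto by the Fredholm alternative. Thus $p\in X$. We have

$$-\nabla\cdot(a^\dagger\nabla p)=r+\nabla\cdot((a-a^\dagger)\nabla p),$$

so Lemma 2.1 and (3.3) imply

$$\|p\|_2\le C\delta+C\eta\langle p\rangle_\varepsilon. \tag{3.4}$$

The constraints are inactive, so (3.2) gives $\beta[a,g]=\int g\nabla u(a)\cdot\nabla p$ for every $g\in Q$. Choose $g$ as in Lemma 2.3(b). Then $[g]\le C\varepsilon^{-m}\|p\|$ and $|g|_\varepsilon\le C\varepsilon^{-n/2}\|p\|$. Using $\beta^{1/2}=\varepsilon^{m+2}$ and $\delta=\eta\varepsilon^{2+n/2}$, we find

$$\Bigl|\int g\nabla u^\dagger\cdot\nabla p\Bigr|\le\beta[a][g]+C|g|_\varepsilon\|u(a)-u^\dagger\|\langle p\rangle_\varepsilon\le C\varepsilon^2\|p\|\bigl(\delta+\eta\langle p\rangle_\varepsilon\bigr).$$

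Lemma 2.3(b) now yields $\varepsilon^{-2}\|p\|\le C(\delta+\langle p\rangle_\varepsilon)$. By interpolation and Young's inequality,

$$\varepsilon^{-1}\|p\|_1\le C\bigl(\varepsilon^{-2}\|p\|\bigr)^{1/2}\|p\|_2^{1/2}\le\tfrac12\bigl(\delta+\langle p\rangle_\varepsilon\bigr)+C\|p\|_2 .$$

Therefore $\langle p\rangle_\varepsilon\le\delta+C\|p\|_2$. Insert (3.4) and take $\eta$ small. ∎

The nonlinear term in the following proof is estimated by a product of the coefficient difference and the state difference. This idea appears in Hanke's work on groundwater filtration [10]. The scaled norms allow us to use it for noise much larger than $\beta^{1/2}$.

**Theorem 3.2.** *Under (H1) and (H2) there are $\eta,\beta_0,C>0$ such that the following holds for $0<\beta\le\beta_0$. If $\|z-u^\dagger\|_Z\le\eta\beta^\sigma$, then $Q(z)=Q_s(z)$ consists of a single element $a_z$, and $\mu_0<a_z<\mu_1$. For any two such data,*

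$$\|u(a_z)-u(a_{z'})\|_Z+\beta^{1/2}\|a_z-a_{z'}\|_m+\beta^\sigma\|a_z-a_{z'}\|_\infty\le C\|z-z'\|_Z. \tag{3.5}$$

*Proof.* For $i=1,2$ let $\|z_i-u^\dagger\|_Z\le\delta$ and $a_i\in Q_s(z_i)$. Denote the adjoint states by $p_i$, put $r_i=u_i-z_i$, and set

$$S^2=\|v\|_Z^2+\beta[h]^2 .$$

By (3.1) and (1.4),

$$(r_1,v)_Z=-\int h\nabla u_2\cdot\nabla p_1,\qquad (r_2,v)_Z=-\int h\nabla u_1\cdot\nabla p_2 .$$

Condition (3.2) for $a_1$ with $b=a_2$, and for $a_2$ with $b=a_1$, therefore gives

$$\begin{aligned}\beta[a_1,h]&\ge-(r_1,v)_Z-\int h\nabla v\cdot\nabla p_1,\\-\beta[a_2,h]&\ge(r_2,v)_Z-\int h\nabla v\cdot\nabla p_2 .\end{aligned} \tag{3.6}$$

Adding these inequalities, we obtain

$$S^2\le(z_2-z_1,v)_Z+\int h\nabla v\cdot\nabla(p_1+p_2).$$

By (2.4) and (3.3),

$$|h|_\varepsilon\le CS/\rho_\varepsilon. \tag{3.7}$$

Lemmas 2.1 and 3.1 thus bound the last integral by $C(S/\rho_\varepsilon)S\delta=C\eta S^2$. Fix $\eta$ so small that Lemma 3.1 applies and $C\eta\le1/2$. Then $S\le2\|z_2-z_1\|_Z$.

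Finally, (3.7), (2.1) and (2.2) give $\beta^{1/2}\|h\|_m+\beta^\sigma\|h\|_\infty\le CS$. Taking $z_1=z_2$ proves uniqueness, and the general case proves (3.5). ∎

For gradient observations, the bound on $J$ in the definition of $Q_s(z)$ can be replaced by a condition independent of $\beta$.

**Corollary 3.3.** *Let $k=1$, and let $\beta$ and $z$ be as in Theorem 3.2. Every stationary point $a$ with $\|a-a^\dagger\|_\infty\le\mu_0/2$ equals $a_z$. In particular, if $\mu_1\le3\mu_0/2$, then $a_z$ is the only stationary point in $Q_{ad}$.*

*Proof.* The first inequality of (3.6) uses only the stationarity of $a_1$. Apply it with $a_1=a$, $z_1=z$ and $a_2=a^\dagger$. Here $r_1=-v+(u^\dagger-z)$ and $\|\nabla p_1\|\le\mu_0^{-1}(\|v\|_Z+\delta)$. Hence

$$\tfrac12\beta\bigl([a^\dagger]^2-[a]^2\bigr)\ge\beta[a,a^\dagger-a]\ge\tfrac12\|v\|_Z^2-\tfrac32\delta\|v\|_Z .$$

It follows that $\|v\|_Z^2+2\beta[a]^2\le11\delta^2$. Thus $J(a,z)\le24\delta^2$, and $a\in Q_s(z)$. ∎

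## 4. Nonuniqueness and the Order of the Uniqueness Radius

We first show that uniqueness on a ball of data forces the energy $E(a)=J(a,u^\dagger)$ to be approximately convex as a function of the state. This is a localized form of the convexity argument for Chebyshev sets [2]. The connection between such sets and tracking problems is the basis of [6].

**Lemma 4.1.** *Let $\beta,M>0$. Suppose that, for each $z$ with $\|z-u^\dagger\|_Z\le M$, all elements of $Q(z)$ have the same state. Given $a_{\pm}\in Q_{ad}$, put*

$$\bar u=\tfrac12(u(a_+)+u(a_-)),\qquad\bar E=\tfrac12(E(a_+)+E(a_-)).$$

*Then there is $a\in Q_{ad}$ with $E(a)\le\bar E$ and $\|u(a)-\bar u\|_Z\le\bar E/M$.*

*Proof.* If $\bar E=0$, take $a=a_+$. Otherwise put $\lambda=\bar E/M^2$, $v(b)=u(b)-u^\dagger$ and $\bar v=\bar u-u^\dagger$. The function

$$\Psi(\zeta)=\max_{b\in Q_{ad}}\{2(v(b),\zeta)_Z-E(b)\}$$

is convex, and it is Lipschitz because the states are bounded. The maximum is attained exactly on $Q(u^\dagger+\zeta)$. We have $\Psi(0)\le0$, and comparison with $a_\pm$ gives

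$$\Psi(\zeta)\ge2(\bar v,\zeta)_Z-\bar E. \tag{4.1}$$

Therefore $\Theta(\zeta)=\Psi(\zeta)-2(\bar v,\zeta)_Z+\lambda\|\zeta\|_Z^2$ has a minimizer $\zeta$, and

$$\lambda\|\zeta\|_Z^2-\bar E\le\Theta(\zeta)\le\Theta(0)\le0 .$$

Thus $\|\zeta\|_Z\le M$. Choose $a\in Q(u^\dagger+\zeta)$.

For $\xi\in Z$ and $t>0$, choose $a_t\in Q(u^\dagger+\zeta+t\xi)$. Then

$$\Psi(\zeta+t\xi)-\Psi(\zeta)\le2t(v(a_t),\xi)_Z .$$

Proposition 1.2 and the hypothesis show that $v(a_t)\to v(a)$ as $t\downarrow0$. The minimality of $\zeta$ now gives $(v(a)-\bar v+\lambda\zeta,\xi)_Z\ge0$ for all $\xi$. Hence $v(a)-\bar v=-\lambda\zeta$, and this has norm at most $\bar E/M$. Finally, by (4.1),

$$E(a)=2(v(a),\zeta)_Z-\Psi(\zeta)\le\bar E-2\lambda\|\zeta\|_Z^2 .\qquad∎$$

Next we show that convexity fails in a rescaled problem. Translate so that $u^\dagger$ attains its maximum at $0\in\Omega$, and put

$$\alpha=a^\dagger(0),\qquad f_0=f(0),\qquad U(y)=\tfrac12\,y\cdot D^2u^\dagger(0)y .$$

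Then $U\le0$ and $-\alpha\Delta U=f_0>0$. The form $U$ may be degenerate. By a *profile* we mean a pair $(H,V)$ of smooth functions, supported in the closed unit ball, such that

$$-\nabla\cdot\bigl((\alpha+H)\nabla(U+V)\bigr)=f_0\quad\text{in }\mathbb R^n .$$

Equivalently,

$$\nabla\cdot\bigl(H\nabla U+(\alpha+H)\nabla V\bigr)=0. \tag{4.2}$$

Norms of profiles are taken over $\mathbb R^n$.

**Lemma 4.2.** *For each $\tau>0$ there are profiles $(H_j,V_j)$, $j\in\{-,0,+\}$, with $\|H_j\|_\infty+\|V_j\|_1\le\tau$ and*

$$V_0=\tfrac12(V_++V_-),\qquad\|D^mH_0\|^2>\tfrac12\bigl(\|D^mH_+\|^2+\|D^mH_-\|^2\bigr).$$

*Proof.* Testing (4.2) with $V$ gives $\|V\|_1\le C\|H\|_\infty$ whenever $\|H\|_\infty\le\alpha/2$. For the size condition it is therefore enough to make $\|H_j\|_\infty$ arbitrarily small.

*Step 1: a profile with a nondegenerate maximum.* We use a smooth neutral inclusion, in the spirit of the coated spheres in [12, Chapter 7]. Write $r=|y|$ and $U=-\kappa r^2+P$, where $\kappa=f_0/(2n\alpha)$ and $P$ is a harmonic quadratic form. Let $\chi(r)$ be smooth, equal to $1$ for $r\le1/2$ and to $0$ for $r\ge1$. For small $s>0$ put $Y=1+s\chi$. Define radial functions $A$ and $T$ by

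$$\frac{A'}{A}=-\frac{rY''+(n+3)Y'}{rY'+2Y},\qquad T'=-\frac{2\kappa\alpha r}{A},$$

with $A=\alpha$ and $T=-\kappa r^2$ for $r\ge1$. Then $\nabla\cdot(A\nabla T)=-f_0$, and

$$\nabla\cdot(A\nabla(YP))=\Bigl\{A\Bigl(Y''+\frac{n+3}{r}Y'\Bigr)+A'\Bigl(Y'+\frac{2Y}{r}\Bigr)\Bigr\}P=0 .$$

Thus, with $U_*=T+YP$, the pair $(A-\alpha,U_*-U)$ is a profile. Also $A\to\alpha$ uniformly as $s\to0$.

For $r\le1/2$ the function $A$ equals a constant $\alpha_*$, and

$$\log\frac{\alpha}{\alpha_*}=-\frac s2\int_0^1\bigl(r\chi''+(n+3)\chi'\bigr)dr+O(s^2)=\frac{n+2}{2}\,s+O(s^2).$$

Fix $s$ so small that $\|A-\alpha\|_\infty$ is as small as required and $\alpha/\alpha_*>1+s$. For $r\le1/2$ we then have $U_*=\text{const}-\Phi$, where

$$\Phi=-(1+s)U+\kappa\bigl(\alpha/\alpha_*-1-s\bigr)r^2$$

is a positive definite quadratic form.

*Step 2: an affine family of states.* Choose $t_0>0$ with $\{\Phi\le t_0\}\subset\{r<1/2\}$. For a positive function $w$ with $w-1\in C_c^\infty(0,t_0)$, set

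$$H_w=\frac{A}{w(\Phi)}-\alpha,\qquad V_w=U_*-U+\int_\Phi^\infty(w(t)-1)\,dt .$$

Then $\nabla(U+V_w)=w(\Phi)\nabla U_*$. The flux remains $A\nabla U_*$, so $(H_w,V_w)$ is a profile. The map $w\mapsto V_w$ is affine. Since $A=\alpha_*$ on $\{\Phi\le t_0\}$,

$$\|D^mH_w\|^2=\|D^mA\|^2+\alpha_*^2\bigl\|D^m\bigl(1/w(\Phi)\bigr)\bigr\|^2 .$$

*Step 3: failure of convexity.* Choose $\psi,\psi_1\in C_c^\infty(0,t_0)$ with $\psi\not\equiv0$ and $\psi_1=1$ near the support of $\psi$. For parameters $b$, $N$ and $\lambda$, put

$$\theta(t)=bN^{-m}\psi(t)\sin Nt,\qquad w_\lambda=\frac1{1+\theta}+\frac{\lambda\psi_1}{(1+\theta)^2}.$$

For fixed $b$ and large fixed $N$, we have the following expansion in $C^m$ as $\lambda\to0$:

$$1/w_\lambda=1+\theta-\lambda\psi_1+\lambda^2\psi_1^2/(1+\theta)+O(\lambda^3).$$

Now regard $\theta$ and $\psi_1$ as functions of $y$ by composition with $\Phi$. Since $1/(1+\theta)=1-\theta+\theta^2/(1+\theta)$, the coefficient of $\lambda^2$ in $\|D^m(1/w_\lambda(\Phi))\|^2$ is

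$$\|D^m\psi_1\|^2-2\|D^m\theta\|^2+2\Bigl(D^m\theta,\,D^m\frac{\theta^2}{1+\theta}\Bigr). \tag{4.3}$$

As $N\to\infty$, the function $\theta$ and its derivatives of order less than $m$ tend to zero uniformly, while $D^m\theta$ stays bounded. The last term of (4.3) therefore tends to zero. By the Riemann–Lebesgue lemma, (4.3) tends to

$$\|D^m\psi_1\|^2-b^2\int\psi(\Phi)^2|\nabla\Phi|^{2m}\,dy .$$

Choose $b$ so that this limit is negative, then $N$ large, and then $\lambda>0$ small. The profiles corresponding to $w_{-\lambda}$, $w_0$ and $w_\lambda$ have the required properties. ∎

The following lemma transfers a profile to the original equation.

**Lemma 4.3.** *Let $(H,V)$ be a profile such that $a_\omega=a^\dagger+H(\cdot/\omega)$ belongs to $Q_{ad}$ for small $\omega>0$. Then, as $\omega\to0$,*

$$\|u(a_\omega)-u^\dagger-\omega^2V(\cdot/\omega)\|_Z=o(\rho_\omega),\qquad[a_\omega]^2=\omega^{n-2m}\bigl(\|D^mH\|^2+o(1)\bigr).$$

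*Proof.* The second assertion follows by scaling, since $n<2m$. In the rest of the proof, constants may depend on the profile.

Put $h=H(\cdot/\omega)$, $v=\omega^2V(\cdot/\omega)$ and $e=u(a_\omega)-u^\dagger-v$. By (4.2), the field $h\nabla U+(\alpha+h)\nabla v$ is divergence free. Therefore, for $\varphi\in W_0^{1,2}$,

$$\int a_\omega\nabla e\cdot\nabla\varphi=-\int F\cdot\nabla\varphi,\qquad F=h\nabla(u^\dagger-U)+(a^\dagger-\alpha)\nabla v .$$

The field $F$ is supported in $B_\omega=\{|x|\le\omega\}$, and $|F|\le C\omega^{1+\gamma}$. Thus $\|\nabla e\|\le C\omega^{1+\gamma+n/2}$, which settles the case $k=1$.

For $k=0$, let $p\in X$ solve $-\nabla\cdot(a^\dagger\nabla p)=e$. Then

$$\|e\|^2=-\int(F+h\nabla e)\cdot\nabla p\le C\omega^{1+\gamma+n/2}\|\nabla p\|_{L^2(B_\omega)} .$$

The Sobolev and Hölder inequalities give $\|\nabla p\|_{L^2(B_\omega)}\le C\omega^\vartheta\|p\|_2$, with $\vartheta=1/2$ if $n=1$ and $\vartheta=1-\gamma/2$ if $n\ge2$. In both cases $\gamma+\vartheta>1$. Since $\|p\|_2\le C\|e\|$, it follows that $\|e\|=o(\omega^{2+n/2})$. ∎

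**Theorem 4.4.** *Under (H1) and (H2) there are $C,\beta_1>0$ such that, for every $0<\beta\le\beta_1$, some $z$ with $\|z-u^\dagger\|_Z\le C\beta^\sigma$ has two optimal estimators with different states.*

*Proof.* Choose $0<\tau\le c_1/2$ with $\mu_0+\tau\le a^\dagger\le\mu_1-\tau$, and take the profiles of Lemma 4.2. Fix $\Lambda\ge1$ so large that

$$L:=\tfrac12\bigl(\|D^mH_+\|^2+\|D^mH_-\|^2\bigr)+\Lambda^{-1}<\|D^mH_0\|^2. \tag{4.4}$$

Define $\omega$ by $\beta=\Lambda\omega^{2(m+d)}$. Then $\rho_\omega\le\beta^\sigma$ and $\beta\omega^{n-2m}=\Lambda\rho_\omega^2$.

Suppose the theorem is false. Then there is a sequence $\beta_i\to0$ for which the hypothesis of Lemma 4.1 holds with $M=i\rho_\omega$, where $\omega=\omega_i$. Apply that lemma to $a_\pm=a^\dagger+H_\pm(\cdot/\omega)$. We have $\|\omega^2V_\pm(\cdot/\omega)\|_Z\le\tau\rho_\omega$ and $\tau\le1/2$, so Lemma 4.3 gives $\bar E\le\Lambda L\rho_\omega^2$ for large $i$. Because $V_0=\frac12(V_++V_-)$, we obtain $a^i\in Q_{ad}$ with

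$$\|u(a^i)-u^\dagger-\omega^2V_0(\cdot/\omega)\|_Z=o(\rho_\omega),\qquad\omega^{2m-n}\|D^ma^i\|^2\le L. \tag{4.5}$$

In particular $\|u(a^i)-u^\dagger\|_Z\le c_1\rho_\omega$ for large $i$. By (2.5), $|a^i-a^\dagger|_\omega$ is bounded.

The domains $\Omega_i=\omega^{-1}\Omega$ exhaust $\mathbb R^n$. On them define

$$H^i(y)=(a^i-a^\dagger)(\omega y),\qquad V^i(y)=\omega^{-2}\bigl(u(a^i)-u^\dagger\bigr)(\omega y).$$

By (2.1), the norms of $H^i$ in $W^{m,2}(\Omega_i)$ are bounded. A subsequence therefore converges, weakly in $W^{m,2}$ on each ball, to some $H\in W^{m,2}(\mathbb R^n)$. From (4.5) and $\omega^{m-n/2}\|D^ma^\dagger\|\to0$ we get

$$\|D^mH\|^2\le L,\qquad\|D^k(V^i-V_0)\|_{L^2(\Omega_i)}\to0. \tag{4.6}$$

For $\varphi\in C_c^\infty(\mathbb R^n)$ and large $i$, Eq. (1.4) reads

$$\int\Bigl\{H^i\,\omega^{-1}(\nabla u^\dagger)(\omega y)+\bigl(a^\dagger(\omega y)+H^i\bigr)\nabla V^i\Bigr\}\cdot\nabla\varphi\,dy=0 .$$

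On each ball, $\omega^{-1}(\nabla u^\dagger)(\omega y)\to\nabla U$ uniformly and $a^\dagger(\omega y)\to\alpha$ in $C^1$. If $k=1$, we may pass to the limit directly. If $k=0$, we first write the second term as

$$-\int V^i\,\nabla\cdot\bigl((a^\dagger(\omega y)+H^i)\nabla\varphi\bigr)\,dy,$$

which pairs a strongly convergent sequence in $L^2$ with a weakly convergent one. In either case $(H,V_0)$ satisfies (4.2). So does $(H_0,V_0)$, and hence

$$\nabla\cdot(gB)=0,\qquad\text{where }g=\frac{H-H_0}{\alpha+H_0},\quad B=(\alpha+H_0)\nabla(U+V_0).$$

Here $g\in W^{1,2}(\mathbb R^n)$, $\nabla\cdot B=-f_0$ and $|B(y)|\le C(1+|y|)$. Consequently $B\cdot\nabla g=f_0g$ and $\nabla\cdot(g^2B)=f_0g^2$. Test the last identity with $\chi(|y|/t)$, where $\chi$ is the cutoff from Lemma 4.2. For $t\ge1$ this gives

$$\Bigl|f_0\int g^2\chi(|y|/t)\,dy\Bigr|\le C\int_{|y|\ge t/2}g^2\,dy .$$

Letting $t\to\infty$, we find $g=0$. Thus $H=H_0$, and (4.6) contradicts (4.4). ∎

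**Corollary 4.5.** *Under (H1) and (H2), the estimate (1.2) holds for all sufficiently small $\beta$. At the datum $z$ of Theorem 4.4, no selection of optimal estimators is continuous from $Z$ into $L^\infty$.*

*Proof.* The first assertion combines Theorems 3.2 and 4.4. For the second, let $a',a''\in Q(z)$ with $\xi=u(a')-u(a'')\ne0$. If $a_t\in Q(z+t\xi)$ and $b\in Q(z)$, adding the two minimality inequalities gives $t(u(a_t)-u(b),\xi)_Z\ge0$. Use $b=a'$ for positive $t$ and $b=a''$ for negative $t$. We obtain $\|u(a_t)-u(a_{-t})\|_Z\ge\|\xi\|_Z$ for all $t>0$. By (1.4), $\|a_t-a_{-t}\|_\infty$ stays bounded away from zero. ∎

*Remark 4.6.* Suppose that $\beta=\delta^s$, $s>0$, is chosen for a noise level $\delta$, and that $\delta$ is sufficiently small. If $s<1/\sigma$, every datum with $\|z-u^\dagger\|_Z\le\delta$ has exactly one optimal estimator. If $s>1/\sigma$, some such datum has at least two. For $m=2$ and $k=0$, the critical value of $s$ is $8/3$ in the plane and $16/7$ in three dimensions. Since $\sigma<1/2$, every rule with $\beta\to0$ and $\delta^2/\beta$ bounded eventually falls within Theorem 3.2.

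*Remark 4.7.* Theorem 3.2 concerns optimal estimators and stationary points with $J\le25\eta^2\beta^{2\sigma}$. Apart from Corollary 3.3, we make no assertion about stationary points at higher levels. In Theorem 4.4 we do not assert that the constraints are inactive at the two estimators.
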